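\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Short exact factorizations of the exponential of a sparse matrix in $\mathrm{SO}(n)$, $\mathrm{SL}(n)$ and $\mathrm{Sp}(2n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An approximation of $\exp(tB)$, where $B$ lies in a matrix Lie algebra, stays in the Lie group if it is a product of exponentials of basis elements. Canonical coordinates of the second kind attain every order with a fixed number of such factors, but that number is quadratic in the size of the matrix. Splitting methods profit from sparsity, but their length grows without bound with the accuracy.

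We show that sparsity can be exploited with no error at all. Let $B$ have at most $n^{2-\varepsilon}$ nonzero entries, in arbitrary positions, where $0<\varepsilon\le1$ is fixed. If $B\in\mathfrak{so}(n)$, then $\exp(tB)$ is exactly a product of $O((1+\|tB\|)n^{2-\delta\varepsilon})$ plane rotations, where $\delta>0$ is a very small absolute constant. If $B\in\mathfrak{sl}(n)$ or $B\in\mathfrak{sp}(2n)$, then for every $t$ it is exactly a product of $O(n^{2-\varepsilon/98})$ elementary factors from the corresponding group. No auxiliary coordinates are used. The bounds count the factors, not the work needed to find them.
\end{abstract}

\section{Introduction}

Lie-group integrators advance a differential equation by exponentiating elements of a Lie algebra $\mathfrak g$, and they keep their geometric properties only if each computed exponential belongs to the group $G$. Standard approximants need not do so. For $\mathfrak{sl}(n)$, $n\ge3$, no consistent analytic function other than the exponential maps the algebra into the group (Feng \& Shang 1995). A safe alternative is to take a basis $V_1,\dots,V_d$ of $\mathfrak g$ whose exponentials are trivial, and to use products
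\begin{equation}\label{word}
\exp(\alpha_1V_{i_1})\exp(\alpha_2V_{i_2})\cdots\exp(\alpha_NV_{i_N}).
\end{equation}
Our algebras are real and our bases are the usual ones. With $E_{i,j}$ denoting the matrix units, the basis of $\mathfrak{so}(n)$ consists of the matrices $E_{i,j}-E_{j,i}$, whose exponentials are the plane \emph{rotations}. In $\mathfrak{sl}(n)$ we need only the $E_{i,j}$ with $i\neq j$, whose exponentials are the \emph{transvections} $I+\alpha E_{i,j}$. The basis of $\mathfrak{sp}(2n)$ is
\[
\begin{bmatrix}E_{i,j}&0\\0&-E_{j,i}\end{bmatrix},\qquad
\begin{bmatrix}0&E_{i,j}+E_{j,i}\\0&0\end{bmatrix},\qquad
\begin{bmatrix}0&0\\E_{i,j}+E_{j,i}&0\end{bmatrix}.
\]
In each case (\ref{word}) is applied to a vector in $O(N)$ operations.

Celledoni \& Iserles (2001) took $N=d$ and let the $\alpha_j$ approximate the canonical coordinates of the second kind (Wei \& Norman 1964, Owren \& Marthinsen 2001). The attraction of their method is that $N$ does not depend on the order. Its drawback is that $d$ is of order $n^2$. They observed that only $O(n)$ factors are nontrivial in a second-order approximant for tridiagonal $B$, and that the savings diminish as the order rises. Exact factorizations that are used for tridiagonal problems in quantum simulation also have of order $n^2$ factors (Camps et al.\ 2021).

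Splitting methods behave in the opposite way. The cost of each stage is proportional to the number of nonzero entries, but the number of stages increases with the order (Yoshida 1990). Murota, Dai \& Koczor (2026) have recently made this increase much slower. If $\|tB\|$ and the number of nonzero entries per row of $B\in\mathfrak{so}(n)$ are bounded, their formula gives $\ell$ correct digits with $O(n\ell^2\log^2\ell)$ rotations. This count still tends to infinity with $\ell$. We know of no published bound for general sparse matrices that is uniform in the accuracy and of smaller order than $n^2$. The exponential of a sparse matrix is typically full, and for a general sparsity pattern its off-diagonal blocks need not have low rank.

In this paper we prove such a bound. Throughout, $\|\cdot\|$ is the spectral norm.

\begin{theorem}\label{thm:so}
There is an absolute constant $\delta>0$ with the following property. For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that, if $B\in\mathfrak{so}(n)$ has at most $n^{2-\varepsilon}$ nonzero entries and $t\in\mathbb R$, then $\exp(tB)$ equals a product (\ref{word}) of
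\[
N\le C_\varepsilon\,(1+\|tB\|)\,n^{2-\delta\varepsilon}
\]
rotations of $\mathbb R^n$.
\end{theorem}

\begin{theorem}\label{thm:sl}
There is an absolute constant $C$ such that, if $\varepsilon\in(0,1]$ and $B\in\mathfrak{sl}(n)$ or $B\in\mathfrak{sp}(2n)$ has at most $n^{2-\varepsilon}$ nonzero entries, then for every $t\in\mathbb R$ the matrix $\exp(tB)$ equals a product (\ref{word}), in the basis of the same algebra, with $N\le Cn^{2-\varepsilon/98}$.
\end{theorem}

A hypothesis of this type is necessary. If a sparsity pattern leaves $m$ free parameters in $\mathfrak g$, the exponentials of small matrices with that pattern form a manifold of dimension $m$. It cannot be covered by finitely many families (\ref{word}) with $N<m$. Thus, for bounded $\|tB\|$, a family of patterns allows a power saving over $n^2$ in the number of factors if and only if it has a power saving in the number of entries.

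The theorems concern the length of the product only. Both the indices and the coefficients in (\ref{word}) depend on $B$ and $t$, and we do not estimate the cost of computing them. The value of $\delta$ that comes from the proof is extremely small, and we do not propose the construction as a practical algorithm. If auxiliary coordinates are allowed and the rows of $B\in\mathfrak{so}(n)$ have boundedly many nonzero entries, the exponent improves to $5/3$, up to logarithms (Corollary~\ref{cor:aux}).

Our starting point is the idea of writing a matrix as a product of two block Krylov matrices and a structured middle factor. Eberly, Giesbrecht, Giorgi, Storjohann \& Villard (2007) and Peng \& Vempala (2021) used it for sparse linear systems. They precondition or perturb the matrix, which we cannot do in an exact formula for its exponential. Two further obstacles arise.

The first is that the Krylov matrix can be arbitrarily ill conditioned when eigenvalues cluster, while rotations cannot amplify small quantities cheaply. In Section~3 we show that the ill conditioning is controlled by a polynomial $\rho$ of low degree, whatever the spectrum. Interpolation at the zeros of $\rho^2$ then cancels it. The second is that the resulting formula needs more than $n$ coordinates. In Sections~4 and~5 we evaluate it one small block at a time, borrowing the remaining coordinates and restoring them exactly. Section~2 collects the known tools that we need. Section~6 proves Theorem~\ref{thm:sl}, where conditioning plays no part, and can be read independently.

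\section{The technique of encodings}

It is convenient to use complex matrices in the intermediate steps. We identify $\mathbb C^{\lfloor n/2\rfloor}$ with a coordinate subspace of $\mathbb R^n$. A unitary matrix is \emph{elementary} if it differs from the identity only in one $2\times2$ principal submatrix. As a real matrix it is then a product of at most six rotations.

Let $\Gamma$ be unitary, of order at most $n/2$. We say that $\Gamma$ has \emph{cost} $N$ if $\Gamma\oplus I$, of order $\lfloor n/2\rfloor$, is a product of at most $N$ elementary matrices. The individual factors may touch any coordinates; only their product must be the identity outside $\Gamma$. By relabelling, $\Gamma$ can be placed on any coordinates at the same cost. A unitary matrix of order $w$ has cost $O(w^2)$, and a permutation or a diagonal one has cost $O(w)$.

A matrix $A$ has a \emph{$(w,N,\alpha)$-encoding} if $A/\alpha$ is, up to the order of its rows and columns, a submatrix of a unitary matrix of order at most $w$ and cost $N$. We call $w$ the \emph{width} and $\alpha$ the \emph{scale}, and we always take $N\ge w$. This is a version of the block encoding of Low \& Chuang (2019) and Gily\'en, Su, Low \& Wiebe (2019). Every statement about encodings is understood to hold when $n$ exceeds a suitable absolute multiple of the widths that occur in it.

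A matrix is \emph{$b$-thin} if, after its rows and columns are permuted, it is a direct sum of blocks with at most $b$ rows and $b$ columns. We write $\|p\|_1$ for the sum of the moduli of the coefficients of a polynomial or power series, and $T_j$ for the Chebyshev polynomials.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] An encoding of $A$ gives one with the same parameters for $A^*$ and for every submatrix of $A$. At the price of a constant factor in width and cost, the scale can be increased and $A$ can be multiplied by a number of modulus one.
\item[(ii)] A $b$-thin matrix $A$ with at most $p$ rows and columns has a $(2p,O(pb),\alpha)$-encoding for every positive $\alpha\ge\|A\|$.
\item[(iii)] Let $A_j$ have a $(w_j,N_j,\alpha_j)$-encoding, $j=1,\dots,h$. The following have encodings of width $O(\sum w_j)$ and cost $O(\sum N_j)$: the product $A_1A_2$, with scale $\alpha_1\alpha_2$; the sum, with scale $\sum\alpha_j$; and, if all $\alpha_j=\alpha$, the direct sum, with scale $\alpha$, and the vertical stack, with scale $\alpha\sqrt h$.
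\item[(iv)] Let $H=H^*$ have a $(w,N,1)$-encoding. There is a unitary $W$ of order $O(w)$ and cost $O(N)$ such that $T_j(H)$ is the leading block of $W^j$ for all $j\ge0$. For a polynomial $p$ of degree $D\ge1$, the matrix $p(H)$ has an $(O(w),O(DN),\|p\|_1)$-encoding.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:amp}
Let $J^*J=I$ and let $J$ have a $(w,N,\alpha)$-encoding. Then $J$ has an $(O(w),O(\alpha N),1)$-encoding, and the unitary matrices
\[
I-2JJ^*\qquad\text{and}\qquad \Sigma_J=\begin{bmatrix}0&J^*\\J&I-JJ^*\end{bmatrix}
\]
have cost $O(\alpha N)$. If $J$ is real, then the real $n\times n$ matrix $\Sigma_J\oplus I$ is a product of $O(\alpha N)$ rotations and sign changes of single coordinates.
\end{lemma}

Both lemmas are translations of known facts from quantum computing, and their proofs are in the appendix. The feature of Lemma~\ref{lem:amp} that matters here is that the order of $\Sigma_J$ does not depend on $w$.

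\section{Choosing a Krylov basis}

Let $H$ be Hermitian of order $\mu$ with $\|H\|\le\frac12$, and let $2\le q\le\mu$. Take the first $\mu$ rows of the smallest orthogonal Walsh--Hadamard matrix of order at least $\mu$, change the signs of some rows, and retain $s$ of the columns. We call the resulting $\mu\times s$ matrix $u$ a \emph{port}. Its Krylov matrix is
\[
K=[\,T_0(H)u,\;T_1(H)u,\;\dots,\;T_{q-1}(H)u\,].
\]
If $H$ has a cluster of more than $s$ eigenvalues, then $KK^*$ is nearly singular for every port. The next lemma measures this effect with no assumption on the spectrum.

\begin{lemma}\label{lem:krylov}
There are a port with $s=O(q^{-1}\mu\log^2\mu)$ and a monic polynomial $\rho$ of degree at most $2q^2$, with all zeros in $[-\frac12,\frac12]$, such that
\begin{equation}\label{gram}
\rho(H)^2\le16^q\,KK^*.
\end{equation}
\end{lemma}

\begin{proof}
There are finitely many ports and the zeros of $\rho$ range over a compact set. By continuity we may therefore assume that the eigenvalues $\lambda_1<\dots<\lambda_\mu$ are distinct. We work in an orthonormal eigenbasis of $H$.

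Let $h=\lfloor\mu/q\rfloor$ and let $r_l$ be the $(h+1)$st smallest of the numbers $|\lambda_i-\lambda_l|$, $i=1,\dots,\mu$. Then $0<r_l\le1$, and at most $h$ indices $i$, including $l$ itself, satisfy $|\lambda_i-\lambda_l|<r_l$. We call these indices \emph{near} $l$. The indices with $|\lambda_i-\lambda_l|\le r_l$ are consecutive and number more than $h$, so one of them is a multiple of $h$. Hence
\[
\rho(z)=\prod_{i:\,h\mid i}(z-\lambda_i)^q
\]
has degree at most $2q^2$ and satisfies $|\rho(\lambda_l)|\le r_l^q$.

We next attach weights to the eigenvalues. They are a regularized form of the radial isotropic position of Barthe (1998) and Forster (2002), and the point is to bound them. Let $y_l=[T_0(\lambda_l),\dots,T_{q-1}(\lambda_l)]^\T$ and $\beta=q/(4\mu)$. For $x\in(0,\infty)^\mu$ put
\[
Z(x)=\det\Bigl(I+\sum_l x_ly_ly_l^\T\Bigr)=\sum_{\Omega\subseteq\{1,\dots,\mu\}}\gamma_\Omega\prod_{l\in\Omega}x_l,
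\]
where $\gamma_\Omega$ is the Gram determinant of $\{y_l:l\in\Omega\}$. Minimize $\log Z(x)-\beta\sum\log x_l$ subject to $x_l\le(2/r_l)^{2q}$. A minimizer exists because $Z\ge1$.

At the minimizer, draw a set $\Omega$ with probability proportional to its term in $Z$. Then
\[
\Pr(l\in\Omega)=x_l\,\frac{\partial\log Z}{\partial x_l}\le\beta,
\]
with equality unless the constraint on $x_l$ is active. Consequently $\Pr(|\Omega|\ge q)\le\mu\beta/q=\frac14$, and $\Omega$ contains an index near a given $l$ with probability at most $h\beta\le\frac14$.

Suppose that neither event occurs. The polynomial $\prod_{i\in\Omega}(z-\lambda_i)$ has degree less than $q$. Its vector of Chebyshev coefficients has length at most $2^q$, is orthogonal to $y_i$ for $i\in\Omega$, and has inner product at least $r_l^q$ in modulus with $y_l$. Therefore $\gamma_{\Omega\cup\{l\}}\ge(r_l/2)^{2q}\gamma_\Omega$. Summing over these sets gives $\beta\ge\Pr(l\in\Omega)\ge\frac12x_l(r_l/2)^{2q}$, that is,
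\begin{equation}\label{weights}
x_l\le2\beta\,(2/r_l)^{2q}.
\end{equation}
As $2\beta<1$, no constraint is active.

Let $Y$ have the rows $y_l^\T$, let $X=\diag(x_l)$, and put
\[
P=X^{1/2}Y(I+Y^\T XY)^{-1}Y^\T X^{1/2}.
\]
Its diagonal entries are $x_l\,\partial\log Z/\partial x_l=\beta$. Moreover $0\le P\le I$ and $P\le X^{1/2}YY^\T X^{1/2}$.

Finally we choose the port. Let $u_j$ run over all columns of the truncated Hadamard matrix with signed rows, and let $D_j$ be the diagonal matrix of the coordinates of $u_j$ in the eigenbasis. By Hoeffding's inequality the signs can be chosen so that $\|D_j\|^2\le R=C\mu^{-1}\log\mu$ for all $j$, with an absolute constant $C\ge1$. Since $\sum u_ju_j^*=I$,
\[
\sum_jD_jPD_j^*=\beta I,\qquad 0\le D_jPD_j^*\le RI.
\]
We use the matrix Chernoff bound (Tropp 2012). It states that if independent positive semidefinite $\mu\times\mu$ matrices have norms at most $R$ and expectations summing to $\kappa I$, then their sum is at least $\frac12\kappa I$, except with probability at most $\mu\e^{-\kappa/(8R)}$. Retain each column independently with probability
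\[
\tau=\min\{1,\;8R\beta^{-1}\log(4\mu)\},\qquad q^{-1}\le\tau=O(q^{-1}\log^2\mu).
\]
The Chernoff bound fails with probability at most $\frac14$, and more than $4\tau\mu$ columns are retained with probability at most $\frac12$. For an outcome that avoids both events, summing over the retained columns,
\[
X^{1/2}KK^*X^{1/2}=\sum_jD_jX^{1/2}YY^\T X^{1/2}D_j^*\ge\sum_jD_jPD_j^*\ge\tfrac12\tau\beta I.
\]
By (\ref{weights}), $KK^*\ge(4q)^{-1}\diag\bigl((r_l/2)^{2q}\bigr)\ge16^{-q}\rho(H)^2$.
\end{proof}

This yields an exact formula for a function of $H$ in which no factor is large.

\begin{lemma}\label{lem:formula}
Let $K$ be as in Lemma~\ref{lem:krylov} and let $g(z)=\sum g_jz^j$ with $|g_j|\le3$. Then
\begin{equation}\label{formula}
g(H)=p(H)+\e^{-q^2}K(C_1+C_2)K^*.
\end{equation}
Here $p$ is a polynomial of degree at most $D=O(q^2)$ with $\|p\|_1\le1+\sum_{j\le D}|g_j|$. Each $C_i$ is a product of at most five $\max(q,12s)$-thin matrices, of norm at most one and with at most $12qs$ rows and columns.
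\end{lemma}

\begin{proof}
Take $D\ge4q^2$ and let $g=p_0+g_1$, where $p_0$ is the Taylor polynomial of degree $D$. On $|z|=\frac34$ we have $g_1=O((\frac34)^D)$. By Cauchy's formula, a divided difference of $g_1$ of order $j$ with nodes in $[-\frac12,\frac12]$ is $O(4^j(\frac34)^D)$. Newton interpolation at the zeros of $\rho^2$ therefore gives $g_1=p_1+\rho^2f$, where both $\|p_1\|_1$ and $\|f(H)\|$ are at most $\e^{O(q^2)}(\frac34)^D$. Put $p=p_0+p_1$.

By (\ref{gram}), $\rho(H)=KK^+\rho(H)$ and $\|K^+\rho(H)\|\le4^q$, where $K^+$ is the pseudoinverse. Hence $g(H)=p(H)+KCK^*$ with
\[
C=K^+(\rho^2f)(H)(K^+)^*,\qquad\|C\|\le\e^{O(q^2)}(\tfrac34)^D.
\]

We show that $C$ has low displacement rank, in the sense of Kailath, Kung \& Morf (1979). Let $J_0$ be the $q\times q$ tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12$, and let $\mathcal J=J_0\otimes I_s$. By the Chebyshev recurrence, $HK-K\mathcal J$ vanishes outside its first and last block columns, so it has rank at most $2s$. The commutator of $H$ with $KK^*$ then has rank at most $4s$, and so has its commutator with $G=(KK^*+\zeta I)^{-1}$, $\zeta>0$. Since $C$ is the limit of $K^*G\,(\rho^2f)(H)\,GK$ as $\zeta\to0$, the matrix $\mathcal JC-C\mathcal J$ has rank at most $12s$. Its norm is at most $2\|C\|$.

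Diagonalize $J_0$ by an orthogonal matrix $Q$. The eigenvalues $\xi_a=\cos(a\pi/(q+1))$ are separated by at least a constant times $q^{-2}$. The $s\times s$ blocks of $\hat C=(Q\otimes I)^\T C(Q\otimes I)$ satisfy $(\xi_a-\xi_b)\hat C_{a,b}=A_aB_b^*$, where $A_a$ and $B_b$ are $s\times12s$, $\|A_a\|\le2\|C\|$ and $\|B_b\|\le1$. Thus
\[
\hat C=\diag(\hat C_{a,a})+\diag(A_a)\,(\Xi\otimes I_{12s})\,\diag(B_b)^*,
\]
where $\Xi_{a,b}=(\xi_a-\xi_b)^{-1}$ for $a\ne b$, $\Xi_{a,a}=0$, and $\|\Xi\|=O(q^3)$. All these factors, and $Q\otimes I$, are thin as required. It remains to take for $D$ a multiple of $q^2$ so large that $\|p_1\|_1\le1$ and $(1+2\|\Xi\|)\|C\|\le\e^{-q^2}$, and to rescale the factors.
\end{proof}

\begin{lemma}\label{lem:inner}
Suppose in addition that $\mu$ is a power of two, that $H$ has a $(w,N,1)$-encoding and that $\|g\|_1\le3$. Then $g(H)$ has an encoding of width $O(w+\mu\log^2\mu)$, scale $O(1)$ and cost
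\[
O\bigl(q^2N+q\mu\log^2\mu+q^{-1}\mu^2\log^4\mu\bigr).
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:rules} to (\ref{formula}). The term $p(H)$ and the thin factors are within the stated bounds, since $qs=O(\mu\log^2\mu)$. It suffices to encode $K$ within the same width and cost and with scale $q$.

Let $W$ be as in Lemma~\ref{lem:rules}(iv) and extend $u$ by zero rows. Then $K$ is a submatrix of $[u,Wu,\dots,W^{q-1}u]$. The columns of $u$ are orthonormal, so with $A=(I-uu^*)W$ induction gives
\[
W^ju=\sum_{i=0}^jA^iu\,(u^*W^{j-i}u).
\]
Hence $[u,Wu,\dots,W^{q-1}u]=[u,Au,\dots,A^{q-1}u]\,\Theta$ with $\Theta$ block Toeplitz. This $\Theta$ is a submatrix of a block circulant of order $2qs$ and norm at most $q$, which the Fourier transform writes as a product of three $\max(2q,s)$-thin matrices.

For the other factor, take $q$ new groups of $s$ coordinates, holding vectors $c_0,\dots,c_{q-1}$. For $i=q-1,\dots,0$, apply $W$ and then exchange the range of $u$ with the $i$th group. This replaces the vector $y$ on which $W$ acts by $Ay+uc_i$. Starting from $y=0$, we end with $\sum A^iuc_i$. Each exchange costs $O(\mu\log\mu)$, by the fast Walsh--Hadamard transform. This is an encoding of width $O(w+qs)$ and scale one.
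\end{proof}

\begin{corollary}\label{cor:aux}
Let $B\in\mathfrak{so}(n)$ have at most $\Delta$ nonzero entries in each row, with $\Delta$ fixed. There is an orthogonal matrix $G$ of order $O(n\log^2n)$ such that $\exp(tB)\oplus G$ is a product of $O((1+\|tB\|)\,n^{5/3}\log^4n)$ rotations.
\end{corollary}

\begin{proof}
Assume $B\ne0$, pad it with zeros to an order that is a power of two, and work in an ambient space of dimension $O(n\log^2n)$. By K\"onig's edge-colouring theorem, $B$ is a sum of $\Delta$ matrices that are $1$-thin and have norm at most $\|B\|$. So $H=-\ii B/(2\Delta\|B\|)$ has an $(O(n),O(n),1)$-encoding. Apply Lemma~\ref{lem:inner} with $q=\lceil n^{1/3}\rceil$ and $g(z)=\e^{\ii\theta z}$, $|\theta|\le1$, and then Lemma~\ref{lem:amp}. A unitary leading block of a unitary matrix is a direct summand. We finish by taking a power with exponent $O(1+\|tB\|)$.
\end{proof}

The main use of Lemma~\ref{lem:inner} is to make a wide encoding narrow. Vasconcelos \& Gily\'en (2025) do this approximately; we need to do it exactly.

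\begin{lemma}\label{lem:narrow}
There is an absolute constant $c_0>0$ with the following property. Let $v$ be a power of two with $v\log^2v\le c_0n$. Let $A$ have at most $v$ rows and columns, norm at most one, and a $(w,N,\alpha)$-encoding with $w\le c_0n$ and $\alpha\ge1$. Then, for $2\le q\le v$, it has an encoding of width $4v$, scale $10$ and cost
\[
O\bigl(q^2\alpha(N+v)+qv\log^2v+q^{-1}v^2\log^4v\bigr).
\]
\end{lemma}

\begin{proof}
Pad $A$ with zeros to order $v$ and let $H_0=\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$. Let $M$ be the least odd integer not below $\alpha$, and raise the scale of $H_0$ to $4M$. By Lemma~\ref{lem:rules}(iv),
\[
H=\sin\bigl(M\arcsin(H_0/4M)\bigr)=\pm T_M(H_0/4M)
\]
has an $(O(w+v),O(\alpha(N+v)),1)$-encoding, and $\|H\|\le\pi/8<\frac12$.

We have $H_0=\varphi(H)$ for $\varphi(z)=4M\sin(M^{-1}\arcsin z)$. Since $\|\arcsin\|_1=\pi/2$, it follows that $\|\varphi\|_1\le4M\sinh(\pi/2M)<10$. The function
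\[
g=\varphi/10+\ii\,(1-\varphi^2/100)^{1/2}
\]
thus has $\|g\|_1\le3$. The matrix $J=g(H)$ is unitary of order $2v$. It contains $A/10$ as a block, because $H_0^2$ is block diagonal. By Lemmas~\ref{lem:inner} and~\ref{lem:amp}, $\Sigma_J$ is the required encoding.
\end{proof}

\section{Working without auxiliary coordinates}

From now on $k\ge\log^{10}n$ is an integer and $v$ is the power of two with $n/k\le v<2n/k$. A \emph{tile} of a matrix is any submatrix with at most $v$ rows and $v$ columns. For a positive integer $L$, we say that $A$ is \emph{$L$-cheap} if each of its tiles has a
\[
\bigl(4v,\;n^2k^{-L},\;10\max(1,\|A\|)\bigr)\text{-encoding}.
\]
The statement ``if $A_1,A_2,\dots$ are cheap, then so is $A$'' is shorthand for the following. For every $L$ there is $L'\ge L$ such that $A$ is $L$-cheap whenever all the $A_i$ are $L'$-cheap and
\begin{equation}\label{standing}
n\ge k^{L'}.
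\end{equation}
The number $L'$ may depend on $L$ and on any fixed exponent named in the statement, but not on $n$, $k$ or the matrices. Condition (\ref{standing}) is assumed wherever a number $L'$ appears below. By increasing $L'$ it lets us take $n$, and hence $k$, larger than any given constant. Statements of this kind can be chained a bounded number of times.

\begin{lemma}\label{lem:algebra}
Fix a positive integer $a$.
\begin{enumerate}
\item[(i)] For every $L$ there is $L'$ such that $A$ is $L$-cheap if each of its tiles has a $(c_0n,n^2k^{-L'},k^a)$-encoding.
\item[(ii)] For large $n$, a $b$-thin matrix with $1\le b\le nk^{-L}$ is $L$-cheap.
\item[(iii)] Consider matrices of norm at most $k^a$ with at most $k^an$ rows and columns. If they are cheap, then so are their adjoints, their submatrices, their extensions by zeros, the products of two of them, and the linear combinations of at most $k^a$ of them with coefficients bounded by $k^a$.
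\end{enumerate}
\end{lemma}

\begin{proof}
For (i), divide a tile by $\max(1,\|A\|)$ and apply Lemma~\ref{lem:narrow} with $q=k^L$. If $L'\ge3L+a+1$, the cost is $O(n^2k^{-L-1})$. Part (ii) follows from Lemma~\ref{lem:rules}(ii).

In (iii), the first three operations are covered by Lemma~\ref{lem:rules} and (i). A linear combination of at most $\sqrt k$ tiles has an encoding of width $O(v\sqrt k)\le c_0n$, so (i) applies to it. A combination of $k^a$ terms is formed in at most $2a+1$ rounds of such combinations. A product of two tiles has an encoding of width $O(v)$ and is cheap by (i). Finally, a tile of a product is a sum of at most $k^{a+1}$ products of two tiles.
\end{proof}

\begin{lemma}\label{lem:outer}
There is an absolute constant $c_1>0$ such that for every $L$ there is $L'$ with the following property. Let $H$ be Hermitian of order at most $n$ with $\|H\|\le\frac12$, and let $g$ be a power series with coefficients bounded by one. Then $g(H)$ is $L$-cheap if either
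\begin{enumerate}
\item[(i)] $H^j$ is $L'$-cheap for all $j\le k^{L'}$, or
\item[(ii)] $H$ has a $(c_1n,n^2k^{-L'},1)$-encoding.
\end{enumerate}
\end{lemma}

\begin{proof}
The order in which the parameters are chosen matters. Write (\ref{formula}) as $g(H)=p(H)+\tilde K(C_1+C_2)\tilde K^*$, where $\tilde K=\e^{-q^2/2}K$. Whatever the value of $q$, this is a bounded number of sums and products of $p(H)$, $\tilde K$, $\tilde K^*$ and the thin factors. These matrices have norm at most $4$, and they have $O(n\log^2n)\le kn$ rows and columns. By Lemma~\ref{lem:algebra}(iii) there is therefore $L_1$, depending on $L$ but \emph{not on $q$}, such that $g(H)$ is $L$-cheap once they are all $L_1$-cheap.

Now let $q=k^{L_1+1}$. If the order of $H$ is less than $q$, then $g(H)$ is $q$-thin and we are done. Otherwise $\max(q,12s)\le nk^{-L_1}$, so the thin factors are $L_1$-cheap. A Walsh--Hadamard matrix of order less than $2n$ is a Kronecker product of two of order $O(\sqrt n)$. The port $u$ is thus a submatrix of a product of two $O(\sqrt n)$-thin orthogonal matrices, and by (\ref{standing}) it is as cheap as we wish.

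The matrix $p(H)$ is a combination of $O(q^2)$ powers of $H$, with coefficients $O(q^2)$. Since $\|T_j\|_1\le3^j$, the matrix $\tilde K$ is a combination, with bounded coefficients, of at most $q^2$ matrices $H^ju$ extended by zero columns. A second application of Lemma~\ref{lem:algebra}(iii), now with $a=2L_1+3$, proves case (i).

In case (ii), Lemma~\ref{lem:rules}(iv) gives $H^j$ an encoding of width $c_0n$, cost $O(jn^2k^{-L'})$ and scale one, provided $c_1$ is small enough. Lemma~\ref{lem:algebra}(i) reduces this case to the first, for a larger $L'$.
\end{proof}

We record two consequences. Put $\eta=\log^{-2}n$.

\begin{enumerate}
\item[(A)] If $G=I+O(\eta)$ is Hermitian, cheap and of order at most $v$, then $G^{1/2}$, $G^{-1/2}$ and $G^{-1}$ are cheap. Indeed, $10(G-I)$ is cheap and has norm at most one. So $G-I$ has an encoding of width $4v$ and scale one, and Lemma~\ref{lem:outer}(ii) applies.
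\item[(B)] Let $J$ be an $L$-cheap matrix with $J^*J=I$, at most $v$ columns and at most $c_2n$ rows, where $c_2>0$ is a small absolute constant. Stacking its tiles gives an encoding of width $O(c_2n+v)$, cost $O(n^2k^{1-L})$ and scale $O(\sqrt k)$. By Lemma~\ref{lem:amp}, $I-2JJ^*$ and $\Sigma_J$ have cost $O(n^2k^{2-L})$.
\end{enumerate}

We also need the compact form of a product of reflections (Schreiber \& Van Loan 1989). Let $Y=[Y_1,\dots,Y_h]$. Let $R$ be block upper triangular, with invertible diagonal blocks and $R_{i,j}=Y_i^*Y_j$ for $i<j$. Then
\begin{equation}\label{wy}
(I-Y_1R_{1,1}^{-1}Y_1^*)\cdots(I-Y_hR_{h,h}^{-1}Y_h^*)=I-YR^{-1}Y^*.
\end{equation}
This is a direct calculation for $h=2$ and follows in general by induction. If $Y_j^*Y_j=I$ for all $j$, the choice $R_{j,j}=\frac12I$ gives
\begin{equation}\label{refl}
\prod_{j=1}^h(I-2Y_jY_j^*)=I-2Y(I+2\Delta)^{-1}Y^*,\qquad\|\Delta\|\le\lceil\log_2h\rceil\,\|Y^*Y-I\|,
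\end{equation}
where $\Delta$ is the strictly upper block triangular part of $Y^*Y$. The estimate holds because repeated bisection splits $\Delta$ into $\lceil\log_2h\rceil$ terms, each consisting of submatrices of $Y^*Y-I$ on disjoint rows and disjoint columns.

\begin{lemma}\label{lem:inverse}
If $M$ is cheap, has order at most $n$ and satisfies $\|M-I\|\le\eta$, then $M^{-1}$ is cheap.
\end{lemma}

\begin{proof}
Split the coordinates into a bounded number of groups of size at most $c_2n$. Block Gaussian elimination expresses $M^{-1}$ by a bounded number of sums, products and inversions of pivots, and each pivot is within $2\eta$ of $I$. It thus suffices to treat $M$ of order at most $c_2n$ with $\|M-I\|\le2\eta$.

Write $M=[M_1,\dots,M_h]$, with $h\le k$ and at most $v$ columns in each block. Let $G_j=M_j^*M_j$ and $Y_j=M_jG_j^{-1/2}$. By (A), $Y_j$ is cheap, say $L_1$-cheap, where $L_1$ can be prescribed. By (B), the unitary matrices
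\[
W_j=(I-2Y_jY_j^*)\cdots(I-2Y_hY_h^*),\qquad W_{h+1}=I,
\]
have cost $O(n^2k^{3-L_1})$. They have order at most $c_2n$, so they are cheap by Lemma~\ref{lem:algebra}(i).

Since $Y=I+O(\eta)$, formula (\ref{refl}) gives $W_1=-I+O(\eta\log n)$. Hence $H=(W_1-W_1^*)/2\ii$ has norm at most $\frac12$, and $W_1=\ii H-(I-H^2)^{1/2}$. It follows that
\[
(I-W_1)^{-1}=g(H),\qquad g(z)=\bigl(1+\sqrt{1-z^2}-\ii z\bigr)^{-1}.
\]
For $|z|<1$ write $z=\sin\theta$ with $|\operatorname{Re}\theta|<\pi/2$. Then $g=(1+\e^{-\ii\theta})^{-1}$ has modulus at most one, so its coefficients are bounded by one. For small $c_2$, the matrix $H$ has an encoding of width $c_1n$, cost $O(n^2k^{3-L_1})$ and scale one. By Lemma~\ref{lem:outer}(ii), $(I-W_1)^{-1}$ is cheap.

Finally,
\[
I-W_1=\sum_j(W_{j+1}-W_j)=\sum_jM_j\,\bigl(2G_j^{-1}M_j^*W_{j+1}\bigr)=MZ,
\]
where $Z$ has the cheap block rows $2G_j^{-1}M_j^*W_{j+1}$. So $M^{-1}=Z(I-W_1)^{-1}$ is cheap.
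\end{proof}

\begin{lemma}\label{lem:function}
Let $H$ be Hermitian of order at most $n$ with $\|H\|\le\eta$, and let $g$ be a power series with coefficients bounded by one. If $H$ is cheap, then so is $g(H)$.
\end{lemma}

\begin{proof}
Given $L$, take $L'$ from Lemma~\ref{lem:outer} and put $D=k^{L'}+1$. For $0\le j<D$,
\[
R_j=\frac1D\sum_{\omega^D=1}\omega^{-j}(I-\omega H)^{-1}=H^j(I-H^D)^{-1}.
\]
By Lemmas~\ref{lem:inverse} and~\ref{lem:algebra}(iii), the matrices $R_j$, $R_0^{-1}$ and $H^j=R_jR_0^{-1}$ are $L'$-cheap if $H$ is cheap enough. Now apply Lemma~\ref{lem:outer}(i).
\end{proof}

\section{Sparse matrices in the orthogonal group}

Two steps remain: from a sparse matrix to a cheap one, and from a cheap matrix to a product of rotations.

\begin{lemma}\label{lem:sparse}
For every $L$ there is $L'$ such that a matrix of norm at most $\eta$ with $m\le n^2k^{-L'}$ nonzero entries is $L$-cheap.
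\end{lemma}

\begin{proof}
It is enough to show that each tile $A$ is $L$-cheap. Let $Y=\left[\begin{smallmatrix}I\\A\end{smallmatrix}\right]D$, where the positive diagonal matrix $D=I+O(\eta^2)$ normalizes the columns. Let $W$ be the product of the reflections $I-2yy^*$ over the single columns $y$ of $Y$. Such a reflection has cost proportional to the number of nonzero entries of $y$. So $W$ has order at most $2v$ and cost $O(m+v)$, and it is cheap by Lemma~\ref{lem:algebra}(i). By (\ref{refl}), the first block column of $\frac12(I-W)$ is
\[
\begin{bmatrix}Z\\AZ\end{bmatrix},\qquad Z=D(I+2\Delta)^{-1}D=I+O(\eta^2\log n).
\]
Hence $A=(AZ)Z^{-1}$ is cheap by Lemmas~\ref{lem:inverse} and~\ref{lem:algebra}(iii).
\end{proof}

\begin{lemma}\label{lem:cayley}
There is an absolute constant $L'$ such that, if $S\in\mathfrak{so}(n)$ is $L'$-cheap and $\|S\|\le\log^{-3}n$, then $(I+S)(I-S)^{-1}$ is a product of $O(n^2/k)$ rotations of $\mathbb R^n$.
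\end{lemma}

\begin{proof}
We first split the matrix into factors that each move a subspace of dimension at most $v$, using the form of Wall (1959). Partition the coordinates into consecutive groups $E_1,\dots,E_h$ of size at most $v$, with $h\le k$. Invert the principal submatrix of $I+S$ on $E_1\cup\dots\cup E_j$, and let $Y_j$ be the last block column of the inverse, extended by zeros to $n$ rows. By Lemma~\ref{lem:inverse}, $Y_j$ is cheap. Its block in the rows $E_j$ is $I+O(\|S\|)$, and the rest of it has norm $O(\|S\|)$.

The matrix $Y=[Y_1,\dots,Y_h]$ is block upper triangular and invertible, and $(I+S)Y$ is block lower triangular. Hence $R=\frac12Y^\T(I-S)Y$ is block upper triangular, and $R+R^\T=Y^\T Y$. By (\ref{wy}),
\[
-(I+S)(I-S)^{-1}=I-YR^{-1}Y^\T=\Phi_1\cdots\Phi_h,\qquad\Phi_j=I-Y_jR_{j,j}^{-1}Y_j^\T.
\]
Each $\Phi_j$ is orthogonal, because $R_{j,j}+R_{j,j}^\T=Y_j^\T Y_j$, and it fixes the orthogonal complement of the range of $Y_j$.

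Fix $j$ and write $E=E_j$. We construct a product $\Gamma$ of $O(v^2)$ rotations and sign changes that maps $\mathbb R^E$ onto the range of $Y_j$. This range is the graph of a matrix $A$ over $\mathbb R^E$. We have $\|A\|=O(\|S\|)$, and $A$ is cheap by Lemma~\ref{lem:inverse}. Partition the coordinates outside $E$ into a bounded number of groups $F_1,\dots,F_r$, with $|F_1|=|E|$ and $|F_a|+|E|\le c_2n$. Let $A_a$ consist of the rows $F_a$ of $A$, and put
\[
M_0=I,\qquad M_a=\Bigl(I+\sum_{b\le a}A_b^\T A_b\Bigr)^{1/2},\qquad J_a=\begin{bmatrix}M_{a-1}\\A_a\end{bmatrix}M_a^{-1}.
\]
Each $J_a$ is a real isometry from $\mathbb R^E$ into $\mathbb R^{E\cup F_a}$. By (A), it is $4$-cheap if $L'$ is large enough. By (B) and the last part of Lemma~\ref{lem:amp}, $\Sigma_{J_a}$ takes $O(n^2k^{-2})=O(v^2)$ rotations and sign changes.

Start with a vector $y\in\mathbb R^E$. For $a=r,\dots,2$, exchange the groups $E$ and $F_1$, and then apply $\Sigma_{J_a}$ on $F_1\cup E\cup F_a$. This applies $J_a$ to the component in $E$, leaves zero in $F_1$, and does not disturb the groups already filled. For $a=1$, apply any orthogonal matrix on $E\cup F_1$ that extends $J_1$, at cost $O(v^2)$. The result is $\left[\begin{smallmatrix}I\\A\end{smallmatrix}\right]M_r^{-1}y$, so these steps form the required $\Gamma$.

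The orthogonal matrix $\Gamma^\T\Phi_j\Gamma$ acts only on $E$, so it also takes $O(v^2)$ rotations and sign changes. The total over all $j$, with the overall minus sign, is $O(kv^2+n)=O(n^2/k)$. Sign changes can be moved to one end of the product by reversing some angles. As the determinant is one, they combine into at most $n/2$ rotations through $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:so}]
Suppose first that $\|tB\|\le\log^{-3}n$. Let $H=-\ii tB$ and $g(z)=\ii\tan(z/2)$, whose coefficients are bounded by one. Then $S=g(H)=\tanh(tB/2)$ lies in $\mathfrak{so}(n)$, $\|S\|\le\|tB\|$, and
\[
\exp(tB)=(I+S)(I-S)^{-1}.
\]
By Lemmas~\ref{lem:sparse}, \ref{lem:function} and~\ref{lem:cayley}, there is an absolute constant $L$ such that this is a product of $O(n^2/k)$ rotations, provided $k\ge\log^{10}n$, $n\ge k^L$ and $B$ has at most $n^2k^{-L}$ nonzero entries. These conditions hold for $k=\lfloor n^{\varepsilon/L}\rfloor$ once $n$ exceeds a bound that depends on $\varepsilon$.

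For general $t$, write $\exp(tB)=\exp(tB/j)^j$ with $j=1+\lfloor\|tB\|\log^3n\rfloor$. This proves the theorem for large $n$ with $\delta=1/(2L)$. The remaining values of $n$ are absorbed in $C_\varepsilon$.
\end{proof}

Sparsity entered only through Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:algebra}(iii), the theorem also holds when $B\in\mathfrak{so}(n)$ is formed by a fixed number of sums and products from matrices of bounded norm with at most $n^{2-\varepsilon}$ nonzero entries. The constants then depend on that number and on the norm bound. Truncated Magnus expansions, discretized by quadrature, are of this form. We do not know whether the factor $1+\|tB\|$ can be removed.

\section{The special linear and symplectic groups}

With transvections, scale is no longer an issue and sums need no extra coordinates. On the other hand $B$ need not be diagonalizable, so Lemma~\ref{lem:krylov} must be replaced by an algebraic argument. We may assume that $n$ is large.

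For a real matrix $A$, let $\sigma(A)$ be the least $N$ with the following property: for each submatrix $A'$ with at most $n/3$ rows and columns, the shear $\left[\begin{smallmatrix}I&A'\\0&I\end{smallmatrix}\right]\oplus I\in\mathrm{SL}(n)$ is a product of at most $N$ transvections. Then $\sigma(A)$ is at most the number of nonzero entries of $A$, and $\sigma$ is subadditive. Conjugation by a diagonal matrix gives $\sigma(cA)\le\sigma(A)$.

A shear by a product of two blocks is the group commutator of two shears on three disjoint sets of coordinates, a device exploited by Ben-Or \& Cleve (1992). Hence
\[
\sigma(A_1A_2)\le2h\bigl(\sigma(A_1)+\sigma(A_2)\bigr)
\]
if the inner dimension is at most $h\lfloor n/3\rfloor$. For $A$ of order at most $2n$ we can take $h=8$, and repeated halving of the exponent gives
\begin{equation}\label{powers}
\sigma(A^j)\le32j^5\sigma(A),\qquad j\ge1.
\end{equation}

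\begin{lemma}\label{lem:poly}
Let $A$ be real and square, of order at most $2n$, with $\sigma(A)=O(\theta n^2)$ for some $\theta\in[1/n,1]$. Then $\sigma(f(A))=O(\theta^{1/7}n^2)$ for every real polynomial $f$, uniformly in its degree. In particular this holds for $\exp(tA)$, and for $A^{-1}$ if it exists.
\end{lemma}

\begin{proof}
Let $q=\lceil\theta^{-1/7}\rceil$, so that $q\le\sqrt n$. Choose a matrix $u$ with the largest possible number $s$ of columns such that each column has at most $q$ nonzero entries and $K=[u,Au,\dots,A^{q-1}u]$ has independent columns. Then $qs\le2n$. Let $\pi$ be the quotient map by the range of $K$. For a vector $x$, let $M(x)$ be the linear map $\rho\mapsto\pi\rho(A)x$ on polynomials of degree less than $q$.

By maximality, $M(x)$ has rank less than $q$ whenever $x$ has at most $q$ nonzero entries. Its minors of order $q$ are polynomials of degree $q$ in $x$, so each of their monomials involves at most $q$ variables. They therefore vanish identically.

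We now use a familiar argument about locally dependent operators (Bre\v sar \& \v Semrl 1999). Let $M(x_0)$ have the largest rank and let $\rho\ne0$ lie in its kernel. Then $M(x)\rho$ lies in the range of $M(x_0)$ for every $x$, since otherwise $M(x_0+\zeta x)$ would have larger rank for small $\zeta\neq0$. Thus $\pi\rho(A)$ has rank less than $q$. In other words, $\rho(A)$ differs from some $KX$ by a matrix of rank less than $q$.

The same argument for $A^\T$ gives $u'$ with $s'$ columns, a Krylov matrix $K'$ and a polynomial $\rho'$. Dividing $f$ by $\rho\rho'$, we obtain
\begin{equation}\label{algebraic}
f(A)=p(A)+KCK'^\T+R,\qquad\deg p<2q,\quad\operatorname{rank}R<2q.
\end{equation}
In particular, the commutator of $A$ and $KCK'^\T$ has rank less than $4q$.

Let $Z$ and $Z'$ be the companion matrices with eigenvalues $1,\dots,q$ and $-1,\dots,-q$. The matrices $AK-K(Z\otimes I)$ and $A^\T K'-K'(Z'\otimes I)$ vanish outside their last block columns. Since $K$ and $K'$ are injective, $(Z\otimes I)C-C(Z'\otimes I)^\T$ has rank at most $r=s+s'+4q=O(n/q)$. After $Z$ and $Z'$ are diagonalized, the $(a,b)$ block of $C$ becomes $P_aQ_b/(a+b)$, with $P_a$ of size $s\times r$ and $Q_b$ of size $r\times s'$. The transformed matrix is therefore $\diag(P_a)(\Xi\otimes I_r)\diag(Q_b)$, where $\Xi_{a,b}=1/(a+b)$.

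So $C$ is a product of five matrices, each with $O(n)$ rows and columns and $O(n^2/q)$ nonzero entries, and $R$ is a product of two such matrices. By (\ref{powers}), $\sigma$ is $O(q^6\theta n^2)$ for each of $p(A)$, $K$ and $K'^\T$. Hence (\ref{algebraic}) gives $\sigma(f(A))=O(q^6\theta n^2+n^2/q)=O(\theta^{1/7}n^2)$.
\end{proof}

We now prove Theorem~\ref{thm:sl}. Let $U=\exp(tB)$ and $\theta=n^{-\varepsilon/7}$. By Lemma~\ref{lem:poly}, $\sigma(U)=O(\theta n^2)$.

\vspace{8pt}
\noindent\textbf{The special linear group}
Let $A$ be any invertible $n\times n$ matrix with $\sigma(A)=O(\theta n^2)$. After a row permutation, all its leading principal minors are nonzero. Partition the coordinates into $h$ consecutive groups of size $O(n/h)$, and write $LAR=D$, with $D$ block diagonal and with $L$ and $R^\T$ unit block lower triangular.

To the left of the diagonal, the $j$th block row of $L$ is $-A_{j,<j}A_{<j,<j}^{-1}$. By Lemma~\ref{lem:poly}, the shear defined by this block row is a product of $O(\theta^{1/7}n^2)$ transvections. The matrix $L$ is the product of these shears in order of increasing $j$, and $R$ is treated in the same way by columns. Gaussian elimination reduces $D$ to a diagonal matrix with $O(n^2/h)$ transvections. The diagonal matrix and the permutation take $O(n)$ more, apart from one factor $\diag(\det A,1,\dots,1)$, in which $A$ is the original matrix. With $h=\lceil\theta^{-1/14}\rceil$, the total is
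\[
O(\theta^{1/14}n^2)=O(n^{2-\varepsilon/98}).
\]
For $B\in\mathfrak{sl}(n)$ we take $A=U$, and the diagonal factor is the identity.

\vspace{8pt}
\noindent\textbf{The symplectic group}
For symmetric $S$ and invertible $A$, write $\mathcal U(S)=\left[\begin{smallmatrix}I&S\\0&I\end{smallmatrix}\right]$ and $\mathcal D(A)=A\oplus A^{-\T}$. Since $U_{1,1}^\T U_{2,1}$ is symmetric,
\[
(U_{1,1}+\ii U_{2,1})^*(U_{1,1}+\ii U_{2,1})=U_{1,1}^\T U_{1,1}+U_{2,1}^\T U_{2,1}>0.
\]
So $U_{1,1}+cU_{2,1}$ is invertible for some real $c$. After multiplying by $\mathcal U(cI)$, which takes $n$ factors, we may assume that $A=U_{1,1}$ is invertible. Then
\[
U=\mathcal U(S_1)^\T\,\mathcal D(A)\,\mathcal U(S_2),\qquad S_1=U_{2,1}A^{-1},\quad S_2=A^{-1}U_{1,2},
\]
and $\sigma(S_i)=O(\theta^{1/7}n^2)$ by Lemma~\ref{lem:poly}.

The map $\mathcal D$ sends a transvection to the exponential of a multiple of one basis element. It sends $\diag(\det A,1,\dots,1)$ to an element of $\mathrm{SL}(2)$ on the coordinates $1$ and $n+1$, which takes four factors. By the previous paragraph, $\mathcal D(A)$ takes $O(n^{2-\varepsilon/98})$ factors.

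It remains to treat $\mathcal U(S_i)$. Write $\frac12S_i$ as a sum of boundedly many blocks $X$, each supported on rows $E$ and columns $E'$ with $|E|,|E'|\le n/3$. Choose $F$ disjoint from $E\cup E'$ with $|F|=|E'|$. Factor $X=X'P$, where $X'$ is supported on $E\times F$ and $P$ is a partial permutation supported on $F\times E'$. The matrix $G=I+X'$ is a product of at most $\sigma(S_i)$ transvections, and
\[
G(P+P^\T)G^\T-(P+P^\T)=X+X^\T.
\]
Consequently
\[
\mathcal U(X+X^\T)=\mathcal D(G)\,\mathcal U(P+P^\T)\,\mathcal D(G)^{-1}\,\mathcal U(-P-P^\T)
\]
takes $O(\theta^{1/7}n^2)$ factors. The same bound follows for $\mathcal U(S_i)$ and its transpose, which completes the proof of Theorem~\ref{thm:sl}. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barthe, F. (1998), On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134, 335--361.

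Ben-Or, M. \& Cleve, R. (1992), Computing algebraic formulas using a constant number of registers, \emph{SIAM J. Comput.} 21, 54--58.

Berry, D. W., Childs, A. M., Cleve, R., Kothari, R. \& Somma, R. D. (2014), Exponential improvement in precision for simulating sparse Hamiltonians, \emph{Proc. STOC 2014}.

Bre\v sar, M. \& \v Semrl, P. (1999), On locally linearly dependent operators and derivations, \emph{Trans. Amer. Math. Soc.} 351, 1257--1275.

Camps, D., K\"okc\"u, E., Bassman, L., de Jong, W. A., Kemper, A. F. \& Van Beeumen, R. (2021), An algebraic quantum circuit compression algorithm for Hamiltonian simulation, arXiv:2108.03283.

Celledoni, E. \& Iserles, A. (2001), Methods for the approximation of the matrix exponential in a Lie-algebraic setting, \emph{IMA J. Numer. Anal.} 21, 463--488; arXiv:math/9904122.

Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A. \& Villard, G. (2007), Faster inversion and other black box matrix computations using efficient block projections, \emph{Proc. ISSAC 2007}.

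Feng, K. \& Shang, Z. (1995), Volume-preserving algorithms for source-free dynamical systems, \emph{Numer. Math.} 71, 451--463.

Forster, J. (2002), A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65, 612--625.

Gily\'en, A., Su, Y., Low, G. H. \& Wiebe, N. (2019), Quantum singular value transformation and beyond, \emph{Proc. STOC 2019}.

Kailath, T., Kung, S.-Y. \& Morf, M. (1979), Displacement ranks of matrices and linear equations, \emph{J. Math. Anal. Appl.} 68, 395--407.

Low, G. H. \& Chuang, I. L. (2019), Hamiltonian simulation by qubitization, \emph{Quantum} 3, 163.

Motlagh, D. \& Wiebe, N. (2024), Generalized quantum signal processing, \emph{PRX Quantum} 5, 020368.

Murota, K., Dai, J. W. \& Koczor, B. (2026), Product formulae with exponentially improved overhead, arXiv:2611.37887.

Owren, B. \& Marthinsen, A. (2001), Integration methods based on canonical coordinates of the second kind, \emph{Numer. Math.} 87, 763--790.

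Peng, R. \& Vempala, S. (2021), Solving sparse linear systems faster than matrix multiplication, \emph{Proc. SODA 2021}.

Schreiber, R. \& Van Loan, C. (1989), A storage-efficient WY representation for products of Householder transformations, \emph{SIAM J. Sci. Statist. Comput.} 10, 53--57.

Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12, 389--434.

Vasconcelos, F. \& Gily\'en, A. (2025), Methods for reducing ancilla overhead in block encodings, arXiv:2507.07900.

Wall, G. E. (1959), The structure of a unitary factor group, \emph{Publ. Math. IH\'ES} 1.

Wei, J. \& Norman, E. (1964), On global representations of the solutions of linear differential equations as a product of exponentials, \emph{Proc. Amer. Math. Soc.} 15, 327--334.

Yoshida, H. (1990), Construction of higher order symplectic integrators, \emph{Phys. Lett. A} 150, 262--268.

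\endgroup

\appendix
\section{Appendix}

We prove the two lemmas of Section~2, since our measure of cost differs from the one used for quantum circuits. Permutations cost $O(w)$, so an encoded matrix may be assumed to be the leading block of its unitary matrix $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
A contraction $A$ of size $p\times p'$ is a block of the unitary matrix
\[
\begin{bmatrix}A&(I-AA^*)^{1/2}\\(I-A^*A)^{1/2}&-A^*\end{bmatrix}
\]
of order $p+p'$. Applying this to each block proves (ii).

For a product, place $\Gamma_1$ and $\Gamma_2$ so that they share only the coordinates that index the columns of $A_1$ and the rows of $A_2$. For a direct sum, place the $\Gamma_j$ on disjoint coordinates. To obtain the stack, first spread each input coordinate evenly over its $h$ copies, using $h-1$ rotations. To obtain the sum, spread it with the weights $(\alpha_j/\sum_i\alpha_i)^{1/2}$, and collect the outputs with the same weights. This proves (iii). The first part of (i) is clear, and the second follows by multiplying by a scalar matrix of norm at most one.

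For (iv), conjugate $\left[\begin{smallmatrix}0&\Gamma\\\Gamma^*&0\end{smallmatrix}\right]$ by $2^{-1/2}\left[\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right]$. The result $\tilde\Gamma$ is Hermitian and unitary, with leading block $H$. Let $\Pi$ project on the coordinates of this block and, following Low \& Chuang (2019), put $W=(2\Pi-I)\tilde\Gamma$. Then $\Pi W\Pi=H$ and $\Pi(W+W^{-1})=2H\Pi$. The matrices $\Pi W^j\Pi$ therefore obey the Chebyshev recurrence and equal $T_j(H)$.

Write $p=\|p\|_1\sum c_jT_j$. Each monomial is a convex combination of Chebyshev polynomials, so $P(z)=\sum c_jz^j$ is bounded by one on the unit circle. Motlagh \& Wiebe (2024) prove that every such polynomial of degree $D$ is the $(1,1)$ entry of
\[
R_0\diag(z,1)R_1\cdots\diag(z,1)R_D
\]
for suitable $R_j\in\mathrm U(2)$. Replace $z$ by $W$ and $R_j$ by $R_j\otimes I$. This gives a unitary matrix of order $O(w)$ and cost $O(DN)$ whose leading block is $p(H)/\|p\|_1$.
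\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
The first assertion is the oblivious amplitude amplification of Berry et al.\ (2014). Increase the scale to $1/\sin\theta$, where $\theta=\pi/(4r+2)$ and $1\le r=O(\alpha)$. For $x$ supported on the input coordinates,
\[
\Gamma x=\sin\theta\,Jx+\cos\theta\,J'x,
\]
where $J'$ is an isometry whose range vanishes on the output coordinates. The vector $\cos\theta\,Jx-\sin\theta\,J'x$ is orthogonal to $\Gamma y$ for every input $y$. Let $R_{\rm in}$ and $R_{\rm out}$ change the signs of the input and of the output coordinates. Then $-\Gamma R_{\rm in}\Gamma^*R_{\rm out}$ rotates the plane of $J'x$ and $Jx$ through $2\theta$, towards $Jx$. Hence
\[
\Gamma'=(-\Gamma R_{\rm in}\Gamma^*R_{\rm out})^r\,\Gamma
\]
maps $x$ to $Jx$, and it has cost $O(\alpha N)$.

The matrix $\Gamma'R_{\rm in}\Gamma'^*$ equals $I-2JJ^*$ on the output coordinates and the identity elsewhere. Let $X$ exchange the input coordinates with an equal number of coordinates outside $\Gamma'$. Then $\Gamma'X\Gamma'^*$ equals $\Sigma_J$ on these new coordinates and the output coordinates, and the identity elsewhere. If $J$ is real, regard $\Gamma'$ as an orthogonal matrix on $\mathbb R^n$ and let $X$ exchange only the real parts. This gives the real matrix $\Sigma_J\oplus I$.
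\end{proof}

\end{document}
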